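# Exponentially Consistent Sequential Clustering of Data Sequences: Existence and Exact Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clustering of $M$ i.i.d. data sequences with unknown distributions. Exponential consistency has so far been proved one algorithm at a time, with the number of clusters $K$ or their separation known in advance. First, we show that with sequential sampling, exponential consistency is possible whenever consistency is. Any fixed sample size algorithm that errs with probability at most $1/4$ beyond an unknown sample size $n_0$ can be turned into a sequential algorithm with error exponent at least $1/(192n_0^2)$, and the square is necessary. Then, under mild regularity conditions, we determine the whole region of achievable sample sizes and error exponents, for both sequential and bandit sampling. For smooth distributions, the achievable sequential exponents are characterized by a product inequality along cycles of instances. Finally, we find the exact exponents of single-linkage (SLINK) clustering and of its sequential version. We also give a SLINK algorithm that is exponentially consistent with no prior information. Its exponent scales as the fourth power of the separation, and this power is optimal.

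## I. Introduction

We observe $M$ independent data sequences, each drawn i.i.d. from an unknown distribution, and want to group them according to these distributions. An algorithm may use a fixed sample size (FSS), decide sequentially when to stop (SEQ), or also choose which sequence to sample (bandit). The usual goal is *exponential consistency*: whatever the distributions are, the error probability should decay exponentially in the expected number of samples.

This property is known for $k$-medoids [2], [3] and spectral clustering [4]. Singh, Rajagopalan and Bhashyam [1] proved it for SLINK and for a sequential version, SLINK-SEQ. They need only that the largest gap inside a cluster, $d_I$, is smaller than the smallest distance between clusters, $d_H$. These results leave two questions open.

The first is when exponential consistency is possible. The algorithms above are given either $K$ or information about the separation. In the special case of outlier detection, FSS exponential consistency is impossible once "no outlier" is an allowed answer [5, Prop. 4]. The sequential test in [6] attains it only when outliers are present, and the test in [7] needs thresholds below the unknown separation. The closest general results assume uniform error control. Uniformly consistent tests can be made exponentially consistent (see [8]), and power-one tests of level $\delta$ can be made to stop in expected time $O(\ln(1/\delta))$ [9].

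The second is which exponents are possible. The bound in [1] is far from the simulated slopes, and that paper asks for a converse and for a bandit extension. Exact exponents are known in related problems under two normalizations. One fixes a common error level for all instances [10], [9], [11]; see [12], [13] for clustering in that formulation. The other fixes a common expected sample size, on a finite alphabet [14], [15]. The closest result to our Theorem 3 is that of Li and Wang [14], who allow an instance-dependent constraint on one exponent. Neither normalization covers SLINK-SEQ, whose sample size and error both vary with the instance. When $K$ is unknown, neither is compatible with exponential consistency (Remark 3).

Our contributions are as follows.

- We prove that a clustering problem has an exponentially consistent SEQ solution if and only if it has a consistent solution (Theorems 1 and 2). Nothing is assumed about the distributions or the definition of the clusters.
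- We determine the achievable region for SEQ and bandit sampling without either normalization (Theorem 3). We then characterize the SEQ exponents by cycle inequalities (Theorem 4).
- For known $K$, we find the exact exponent of SLINK under a general class of stopping rules that includes both algorithms of [1] (Theorem 5). A new rule improves on both by a factor approaching four in an example.
- We give a SLINK algorithm that finds every partition with $d_I<d_H$ without knowing $K$ or $d_H$, and prove a fourth-power law for its exponent with a matching converse (Theorem 6).

Section II gives the model. Sections III and IV treat the two questions, and Section V treats SLINK. Section VI concludes, and three lemmas are proved in the Appendix.

## II. System Model and Preliminaries

### A. Clustering problem setup

Samples lie in a Polish space $\mathcal X$ with at least two points. An *instance* is a tuple $p=(p_1,\dots,p_M)$ of distributions, $M\ge2$, and sequence $i$ is drawn from $p_i$. Distributions carry the weak topology. We write $p_i(f)=\int f\,dp_i$, and $\hat p(n)$ for the tuple of empirical distributions of $n$ samples per sequence.

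A *clustering problem* is a set $\mathcal P$ of instances with a map $\theta$ from $\mathcal P$ to a finite set of answers. An answer may be a partition, a hierarchy, or a family of overlapping clusters. With $D$ denoting relative entropy, let
$$\mathrm{Alt}(p)=\{q\in\mathcal P:\theta(q)\ne\theta(p)\},\qquad D_w(q\|p)=\sum_i w_iD(q_i\|p_i).$$
We write $D(q\|p)$ when $w=(1,\dots,1)$.

### B. Consistency and error exponents

At each time, a SEQ algorithm observes one sample from every sequence, and a bandit algorithm observes one sample from a sequence of its choice. It stops at a time $N\ge1$, having taken $N_i$ samples from sequence $i$. Its error probability at $p$ is $P_e(p)$.

A *scheme* is a family of algorithms indexed by $C=1,2,\dots$, each with $\mathbb E_p[N]<\infty$ on $\mathcal P$. An FSS scheme is a SEQ scheme with $N=C$. A scheme is *consistent* if $P_e(p)\to0$ as $C\to\infty$ for every $p\in\mathcal P$. Its *exponent* is
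$$\alpha(p)=\liminf_{C\to\infty}\frac{-\ln P_e(p)}{\mathbb E_p[N]}.$$
As in [1], [6], a consistent scheme is *exponentially consistent* if $\alpha(p)>0$ for every $p\in\mathcal P$.

Our converses use the standard change-of-measure inequality (see [10]): for $q\in\mathrm{Alt}(p)$,
$$\sum_i\mathbb E_q[N_i]\,D(q_i\|p_i)\ \ge\ (1-P_e(q))\ln\frac1{P_e(p)}-\ln2. \tag{1}$$
Indeed, by the chain rule the left side bounds the divergence between the laws of the history up to time $\min(N,n)$. Apply data processing to the event $\{N\le n,\text{ output }\theta(q)\}$ and let $n\to\infty$.

For a consistent SEQ scheme and $q\in\mathrm{Alt}(p)$, (1) gives
$$-\ln P_e(p)\le(1+o(1))\,\mathbb E_q[N]\,D(q\|p). \tag{2}$$
In particular, every consistent FSS scheme has
$$\alpha(p)\le\inf_{q\in\mathrm{Alt}(p)}D(q\|p). \tag{3}$$

### C. Distances between data sequences

The distance $d$ is either the Kolmogorov–Smirnov distance (KSD) on $\mathbb R$, or the maximum mean discrepancy (MMD) divided by $\sqrt{2\mathbb G}$. The MMD kernel is continuous and characteristic, with values in $[0,\mathbb G]$. Both distances come from norms and are at most the total variation distance, so $d\le1$. The MMD is weakly continuous.

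Let $\hat d(i,j,n)=d(\hat p_i(n),\hat p_j(n))$ and $Z_n=\max_{i,j}|\hat d(i,j,n)-d(p_i,p_j)|$. Lemma 1 in the Appendix gives
$$\mathbb P_p[\sqrt n\,Z_n\ge3+u]\le M^2e^{-u^2},\qquad u\ge0. \tag{4}$$

### D. Cluster distances and three problems

Consider a partition with at least two blocks. Its $d_H$ is the least distance between sequences in different blocks. Its $d_I$ is the maximum, over all splits of a block into two nonempty parts, of the least distance between the parts. If all blocks are singletons, $d_I=0$. We call the partition *separated* if $d_I<d_H$.

Join two sequences when their distance is at most $r$, and let $h_K$ be the least $r\ge0$ for which this graph has at most $K$ components. Put $\Delta_K=h_{K-1}-h_K$ for $2\le K\le M$.

A separated partition with $K$ blocks exists if and only if $\Delta_K>0$. It is then unique, it is the output of SLINK with $K$ clusters, and it has $d_I=h_K$ and $d_H=h_{K-1}$. To see this, note that the blocks of a separated partition are the components of the graph exactly for $d_I\le r<d_H$. Conversely, if $\Delta_K>0$, the components at $r=h_K$ have $d_I\le h_K<h_{K-1}\le d_H$. Also, each of $d_I,d_H,h_K$ changes by at most $z$ if every distance does.

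We refer to the following problems.

- **Problem 1** (known $K$, as in [1]). Here $2\le K\le M-1$, $\mathcal P=\{\Delta_K>0\}$, and $\theta$ is the separated partition with $K$ blocks.
- **Problem 2** (unknown $K$). Here $\mathcal P$ contains all instances, and $\theta$ groups equal distributions. We set $d_H=1$ if there is only one group.
- **Problem 3** (no prior information). Here $\mathcal P$ contains all instances, and $\theta$ lists all separated partitions. We let $\gamma$ be the least positive $\Delta_K$, or $1$ if there is none.

## III. Consistency Implies Exponential Consistency

Let $\phi_n$ be an FSS algorithm that uses $n$ samples per sequence. If we knew a sample size at which $\phi_n$ is reliable, a majority vote over blocks of that length would be exponentially consistent. Since this size is unknown, we require agreement among votes at many block lengths, in the spirit of Lepski's method [16].

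> **Algorithm 1** (input: $(\phi_n)$ and $C$). For stages $k=0,1,2,\dots$:
>
> 1. Take $16C2^k$ new samples from each sequence.
> 2. For each $j\ge0$ with $2^j\le C$, put $v_j=\lfloor C/2^j\rfloor$. Form $16v_j$ disjoint blocks of length $2^{k+j}$ from these samples, and run $\phi_{2^{k+j}}$ on each block.
> 3. If the same answer has a strict majority for every $j$, stop and output it.

**Theorem 1.** *Suppose that at the instance $p$, $\phi_n$ errs with probability at most $1/4$ for all $n\ge n_0=n_0(p)$. Then, for every $C$, Algorithm 1 satisfies*
$$\mathbb E_p[N]\le96\,Cn_0,\qquad P_e(p)\le3e^{-C/(2n_0)}.$$
*In particular, $\alpha(p)\ge1/(192\,n_0^2)$.*

*Proof.* Choose the integer $l\ge0$ with $n_0\le2^l<2n_0$. Say that vote $(k,j)$ *fails* if $\theta(p)$ does not have a strict majority in it. If $k+j\ge l$, Hoeffding's inequality bounds the probability of failure by $e^{-2v_j}$.

The $v_j$ are distinct positive integers. Hence, at a stage $k\ge l$, some vote fails with probability at most $\sum_{v\ge1}e^{-2v}<1/4$. The stages use independent samples, so stage $l+s$ is reached with probability at most $4^{-s}$. Therefore
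$$\mathbb E_p[N]\le16C\Big(2^l+\sum_{s\ge0}2^{l+s}4^{-s}\Big)=48C2^l\le96Cn_0.$$

If $C<2^l$, the claimed error bound exceeds one. Let $C\ge2^l$. Every stage $k\le l$ then contains the vote $(k,l-k)$, and a wrong output at that stage requires this vote to fail. A wrong output at a stage $k>l$ requires the vote $(k,0)$ to fail. Thus
$$P_e(p)\le\sum_{j=0}^le^{-2v_j}+\sum_{s\ge1}4^{-s}e^{-2v_0}\le\Big(\frac1{1-e^{-2}}+\frac13\Big)e^{-2v_l}.$$
Finally, $2v_l\ge C/2^l\ge C/(2n_0)$. ∎

**Theorem 2.** *For any clustering problem, the following are equivalent.*

1. *There is a consistent FSS scheme.*
2. *There is a consistent SEQ or bandit scheme.*
3. *There is an exponentially consistent SEQ scheme.*

*Proof.* Theorem 1 gives $1\Rightarrow3$, and $3\Rightarrow2$ is immediate.

Assume 2. A bandit algorithm can be simulated in the SEQ setting by discarding samples. For $C=1,2,\dots$ in turn, run $C$ copies of the $C$th algorithm on new samples and record a most frequent output. For large $C$, this record is wrong with probability at most $e^{-C/8}$. By the Borel–Cantelli lemma, almost surely only finitely many records are wrong. Let $\phi_n$ be the last record completed by time $n$, or any answer if there is none. Each record is completed in finite time, so $\phi_n$ is almost surely eventually correct. This proves 1. ∎

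**Remark 1.** Apply Theorem 1 to the consistent outlier test of [5, Thm. 5]. The result is exponentially consistent under every hypothesis, including "no outlier". This also holds with the maximal error probability used in [6], since that maximum is over finitely many instances.

**Remark 2.** SLINK with any consistently estimable distance is consistent when $d_I<d_H$, so it can be made exponentially consistent. This covers the difference of means of arbitrary integrable real distributions, where no FSS scheme is exponentially consistent.

For example, let the clusters be $\{1,2\},\{3\}$, and let $\int e^{\lambda x}dp_1=\infty$ for all $\lambda>0$. Mix $p_1(\cdot\mid X>x)$ into $p_1$ with weight $A/x$. For a large constant $A$ and all large $x$, the clusters become $\{1\},\{2,3\}$. The divergence is at most $(A/x)\ln(1/p_1(X>x))$, whose lower limit as $x\to\infty$ is zero. So (3) forces $\alpha(p)=0$.

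## IV. The Region of Achievable Exponents

### A. Sample size and error profiles

A pair of functions $t,b:\mathcal P\to(0,\infty)$ is *achievable* if, for each $\varepsilon>0$, a single scheme satisfies
$$\limsup_{C\to\infty}\frac{\mathbb E_p[N]}C\le(1+\varepsilon)t(p),\qquad\liminf_{C\to\infty}\frac{-\ln P_e(p)}C\ge(1-\varepsilon)b(p)$$
at every $p\in\mathcal P$. For achievability we need either one of two assumptions. The first restricts the distributions and leaves $\theta,t,b$ arbitrary.

**Assumption 1.** There are weakly compact sets $\mathcal D_1\subset\mathcal D_2\subset\cdots$ whose union contains every coordinate of every instance, and $D$ is finite and continuous on each $\mathcal D_m\times\mathcal D_m$.

This holds for distributions with full support on a finite alphabet. It also holds when $\mathcal D_m$ consists of the densities $e^v$ on a Euclidean space with
$$|v(0)|\le m,\qquad v(x)\le m-|x|/m,\qquad|v(x)-v(y)|\le m(1+|x|+|y|)^m|x-y|,$$
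by the Arzelà–Ascoli theorem and dominated convergence. This nonparametric family contains all finite mixtures of nondegenerate Gaussians.

The second assumption allows arbitrary distributions but asks for continuous profiles.

**Assumption 2.** We have $\mathcal P\subset\mathcal D^M$ for a convex, weakly dense set $\mathcal D$ of distributions. Divide $\mathcal D^M$ into *strata* according to which coordinates are equal. Within each stratum, $\mathcal P$ is open, $\theta$ is locally constant, and $t,b$ are continuous.

For such $t,b$, Problems 1 and 2 satisfy Assumption 2 with the MMD and all distributions. They also satisfy it with the KSD when restricted to atomless distributions on $\mathbb R$.

Let $W=\{(1,\dots,1)\}$ in the SEQ setting, and $W=\{w:w_i>0,\ \sum_iw_i=1\}$ in the bandit setting.

**Theorem 3.** *In any clustering problem, every achievable pair satisfies*
$$t(q)\ \ge\ \inf_{w\in W}\ \sup_{p\in\mathrm{Alt}(q)}\frac{b(p)}{D_w(q\|p)}\qquad\text{for all }q\in\mathcal P. \tag{5}$$
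*Under Assumption 1 or Assumption 2, every pair satisfying (5) is achievable.*

In the SEQ setting, (5) says that $b(p)\le t(q)D(q\|p)$ whenever $\theta(p)\ne\theta(q)$.

*Proof.* For necessity, fix $q$ and $\varepsilon\in(0,1)$, and take the corresponding scheme, which is consistent. Along a subsequence, each $\mathbb E_q[N_i]/C$ converges to some $x_i$. There is $w\in W$ with $x_i\le(1+2\varepsilon)t(q)w_i$ for all $i$. Dividing (1) by $C$ gives
$$(1+2\varepsilon)t(q)D_w(q\|p)\ge(1-\varepsilon)b(p)\qquad\text{for all }p\in\mathrm{Alt}(q),$$
where the case $D_w=\infty$ is trivial. Letting $\varepsilon\to0$ gives (5).

For sufficiency, fix $\varepsilon\in(0,1/2)$. For a finite set $\mathcal F$ of bounded measurable functions containing $0$, define
$$D_{\mathcal F}(\nu\|\mu)=\max_{f\in\mathcal F}\,[\nu(f)-\ln\mu(e^f)]\ \ge0.$$
Lemma 2 in the Appendix provides sets $\mathcal P_m$ increasing to $\mathcal P$, on which $1/m\le t,b\le m$, and finite sets $\mathcal F_m$ with the following property. Each $q\in\mathcal P_m$ has a vector $w(q)\in W$ such that
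$$t(q)\sum_iw_i(q)D_{\mathcal F_m}(q_i\|p_i)\ge(1-\varepsilon)b(p)\qquad\text{for all }p\in\mathcal P_m\cap\mathrm{Alt}(q). \tag{6}$$

Fix $m$ for now. Put $\|p-q\|=\max_{i,\,f\in\mathcal F_m}|p_i(f)-q_i(f)|$ and $\zeta=\varepsilon/(8Mm^2)$. The finitely many quantities $p_i(f)$ and $\ln t(p)$ are bounded on $\mathcal P_m$. So there is a finite set $\mathcal Q_m\subset\mathcal P_m$ such that every $p\in\mathcal P_m$ has some $q\in\mathcal Q_m$ with $\|p-q\|\le\zeta$ and $t(q)\le(1+\varepsilon)t(p)$.

The algorithm repeats the following round on new samples. The guess-and-confirm structure goes back to [17], [18].

1. *Guess.* Take $\lceil\sqrt C\rceil$ samples per sequence, with empirical distributions $\hat p$. Among the $q\in\mathcal Q_m$ with $\|\hat p-q\|\le2\zeta$, choose one with the least $t(q)$. If there is none, end the round.
2. *Confirm.* Take $n_i=\lceil Ct(q)w_i(q)\rceil$ new samples from sequence $i$, with empirical distributions $\check p$. If $\|\check p-q\|\le4\zeta$, stop and output $\theta(q)$.

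After $C^2$ unsuccessful rounds, it stops with an arbitrary answer.

Let $p\in\mathcal P_m$. By Hoeffding's inequality, the empirical tuples of a round are within $\zeta$ of $p$ except with probability at most $\xi=\xi_m(C)$, where $\xi_m(C)\to0$ as $C\to\infty$. On this event a guess exists, it has $t(q)\le(1+\varepsilon)t(p)$ and $\|p-q\|\le3\zeta$, and it is confirmed. The rounds are independent, so
$$\mathbb E_p[N]\le\frac{C(1+\varepsilon)t(p)+\xi Cm+M(\sqrt C+2)}{1-\xi}. \tag{7}$$

Now condition on a guess $q$ with $\theta(q)\ne\theta(p)$. Let $f_i$ attain $D_{\mathcal F_m}(q_i\|p_i)$, and put
$$S=\sum_in_i\big[\check p_i(f_i)-\ln p_i(e^{f_i})\big].$$
Then $e^S$ has conditional mean one under $p$. If $q$ is confirmed, (6) and $\sum_in_i\le2MCm$ give
$$S\ge C(1-\varepsilon)b(p)-4\zeta\sum_in_i\ge C(1-2\varepsilon)b(p).$$
By Markov's inequality,
$$P_e(p)\le\frac{e^{-C(1-2\varepsilon)b(p)}}{1-\xi}+\xi^{C^2}. \tag{8}$$

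Finally, let $m=m(C)\to\infty$ so slowly that $m\,\xi_m(C)\to0$. Every $p\in\mathcal P$ lies in $\mathcal P_{m(C)}$ for large $C$. Since $\varepsilon$ was arbitrary, (7) and (8) prove achievability. ∎

With $b\equiv1$, the right side of (5) is the characteristic time of [10]. With $t\equiv1$ in the SEQ setting, the best $b$ is $\inf_{q\in\mathrm{Alt}(p)}D(q\|p)$, as in [14], [15]. For uniform error control, [11] exhibits models in which the characteristic time is not attained, so some regularity assumption is to be expected.

### B. The exponent per sample

The exponent $\alpha$ corresponds to the ratio $b/t$, and we can eliminate $t$. A *chain* is a finite sequence of instances in which consecutive instances have different answers. A *cycle* is a chain $p^1,\dots,p^L,p^{L+1}=p^1$.

**Theorem 4.** *(a) In any clustering problem, the exponent of an exponentially consistent SEQ scheme satisfies*
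$$\prod_{l=1}^L\alpha(p^l)\le\prod_{l=1}^LD(p^{l+1}\|p^l)\qquad\text{for every cycle.} \tag{9}$$
*(b) Under Assumption 1, let $a:\mathcal P\to(0,\infty)$ be any function that satisfies (9) in place of $\alpha$. Then, for every $\varepsilon>0$, some consistent SEQ scheme has $\alpha\ge(1-\varepsilon)a$ on all of $\mathcal P$.*

*Proof.* (a) All the divergences are positive, so we may assume that all are finite. Multiply (2), with $(p,q)=(p^l,p^{l+1})$, over $l$. Divide by $\prod_l\mathbb E_{p^l}[N]$ and take lower limits.

(b) We may assume that $\theta$ is not constant. Any two instances are then joined by a chain. Give a chain the weight $\prod_la(p^l)/D(p^{l+1}\|p^l)$, which is positive and finite. As in Rockafellar's construction of a potential [19], fix $p^\circ$ and let $t(q)$ be the supremum of the weights of chains from $p^\circ$ to $q$.

Appending a fixed chain from $q$ to $p^\circ$ produces a cycle, whose weight is at most one. Hence $0<t(q)<\infty$. Appending a single step shows that $t(q)\ge t(p)a(p)/D(q\|p)$ for $p\in\mathrm{Alt}(q)$. So the pair $(t,at)$ satisfies (5), and Theorem 3 applies. ∎

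For two simple hypotheses, (9) is the classical product bound attained by Wald's test (see [20]).

## V. Single-Linkage Clustering

### A. Known number of clusters

Consider Problem 1 with the MMD. Let $s$ be a continuous function from the set of all instances to $[0,1]$ that is positive on $\mathcal P$. Let SLINK($s$) stop at the first $n$ with
$$n\,s(\hat p(n))\ge C,$$
and output the $K$ SLINK clusters of $\hat p(n)$. The choice $s\equiv1$ is FSS SLINK. The choice $s=h_{K-1}^2$ is SLINK-SEQ of [1], up to a reparametrization of $C$.

**Theorem 5.** *SLINK($s$) is consistent, and $\mathbb E_p[N]/C\to1/s(p)$ for all $p\in\mathcal P$. If $p_1,\dots,p_M$ are mutually absolutely continuous, then*
$$\lim_{C\to\infty}\frac{-\ln P_e(p)}C=b_s(p):=\inf_{q\in\mathrm{Alt}(p)}\frac{D(q\|p)}{s(q)}.$$
*No consistent SEQ scheme with $\limsup\mathbb E_q[N]/C\le1/s(q)$ for all $q\in\mathcal P$ has a larger rate at $p$.*

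*Proof.* Sanov's theorem and the contraction principle [21] give, for closed $F$,
$$\limsup_{n\to\infty}\tfrac1n\ln\mathbb P_p[\hat p(n)\in F]\le-\inf_{q\in F}D(q\|p).$$
By Pinsker's inequality, the infimum is positive if $p\notin F$.

First take $F=\{q:|s(q)-s(p)|\ge\varepsilon s(p)\}$. Since $N\ge C$, the probability that $N<C/((1+\varepsilon)s(p))$ tends to zero. For $n\ge C/((1-\varepsilon)s(p))$, the probability that $N>n$ is exponentially small in $n$. This proves the claim about $\mathbb E_p[N]$.

Now let $F$ be the closed set of instances at which the partition $\theta(p)$ is not separated. An error requires $\hat p(N)\in F$. Moreover, $\mathbb P_p[\hat p(n)\in F]\le e^{-cn}$ for some $c>0$ and all large $n$. This proves consistency.

Under mutual absolute continuity, Lemma 3 in the Appendix and the continuity of $s$ give $b_s(p)<\infty$ and
$$D(q\|p)\ge b_s(p)\,s(q)\qquad\text{for all }q\in F.$$
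An error at a time $n\in[C(1+\varepsilon)^j,C(1+\varepsilon)^{j+1})$ puts $\hat p(n)$ in the closed set $F\cap\{s\ge(1+\varepsilon)^{-j-1}\}$. For each fixed $j$, the total probability of such errors is therefore at most
$$\exp\big(-Cb_s(p)/(1+\varepsilon)+o(C)\big).$$
Errors after time $C(1+\varepsilon)^J$ have probability $O(e^{-cC(1+\varepsilon)^J})$, which is negligible for a large fixed $J$. Letting $\varepsilon\to0$ shows that the rate is at least $b_s(p)$.

The matching upper bound, for SLINK($s$) and for every competing scheme, is (2). ∎

At these instances, FSS SLINK thus attains (3), so it is optimal among all consistent FSS schemes. The exact exponent of SLINK-SEQ is
$$\alpha(p)=d_H(p)^2\inf_{q\in\mathrm{Alt}(p)}\frac{D(q\|p)}{d_H(q)^2}. \tag{10}$$

The theorem also suggests stopping on the gap $\Delta=\Delta_K=d_H-d_I$.

**Corollary 1.** *At the same instances, SLINK($\Delta$) has $\alpha(p)\ge\frac43\Delta(p)^2$.*

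*Proof.* Let $q\in\mathrm{Alt}(p)$. Both partitions have $K$ blocks, so each splits a block of the other. Hence some pair of sequences has distance at most $d_I(p)$ under $p$ and at least $d_H(q)$ under $q$. A different pair has the same property with $p$ and $q$ exchanged.

By the triangle inequality, $\Delta(p)+\Delta(q)$ is at most the sum of $d(p_i,q_i)$ over the four endpoints, of which at most two coincide. The Cauchy–Schwarz and Pinsker inequalities give
$$4\Delta(p)\Delta(q)\le(\Delta(p)+\Delta(q))^2\le6\sum_id(p_i,q_i)^2\le3D(q\|p).$$
Now apply Theorem 5. ∎

**Example 1.** Take $M=3$, $K=2$, binary samples and the kernel $\mathbf 1\{x=y\}$, so that $d$ is the absolute difference of means. For $0<|x|<h/3$ and small $h$, let $p^x$ have means
$$(\tfrac12-h+x,\ \tfrac12-2x,\ \tfrac12+h+x).$$
The sign of $x$ determines the clusters. We have $\Delta=6|x|$, $d_H=h+3|x|$, and $D(p^y\|p^x)=12(x-y)^2(1+O(h^2))$.

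Consider $h\to0$ and $x/h\to0$. Letting $y\to0$ with the opposite sign in (3) and (10) shows that SLINK-SEQ and every consistent FSS scheme have exponent at most $(1+o(1))\Delta^2/3$. The gap rule attains $4\Delta^2/3$. By (9) for the pair $p^x,p^{-x}$, no scheme does asymptotically better at both instances.

### B. Unknown number of clusters

We use the threshold of order $1/\sqrt n$ from [1] to declare a gap positive, and a second threshold to declare it zero. Unlike the two thresholds in [7], both shrink to zero.

> **Algorithm 2** (input: $C$). For $n=C,C+1,\dots$:
>
> 1. Run SLINK on $\hat p(n)$ and compute its gaps $\hat\Delta_2,\dots,\hat\Delta_M$.
> 2. If none of them lies in $(n^{-1/4},\sqrt{C/n})$, stop. Output the SLINK partitions for all $K$ with $\hat\Delta_K\ge\sqrt{C/n}$.

This is the version for Problem 3. For Problem 2, use the distances $\hat d(i,j,n)$ in place of the gaps, and declare $p_i\ne p_j$ exactly when $\hat d(i,j,n)\ge\sqrt{C/n}$. If these declarations do not describe a partition, output any answer.

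**Theorem 6.** *(a) At every instance, Algorithm 2 has $\alpha\ge d_H^4$ in Problem 2 and $\alpha\ge\gamma^4/4$ in Problem 3.*

*(b) Neither problem has an exponentially consistent FSS scheme.*

*(c) In both problems, there are instances with $d_H=\gamma\to0$ along which every exponentially consistent SEQ scheme has $\alpha=O(d_H^4)$. For Problem 2 with the KSD and $M=2$, no consistent scheme has $\alpha\ge c\,d_H^4$ everywhere with $c>1$.*

*Proof.* (a) Put $(g,\kappa)=(d_H,1)$ in Problem 2 and $(g,\kappa)=(\gamma,2)$ in Problem 3. Each monitored statistic is within $\kappa Z_n$ of its true value, which is either zero or at least $g$. The interval in step 2 is empty at $n=C^2$, so $C\le N\le C^2$.

There are two ways to err. The first is to declare an equal pair different, or to output a partition that is not separated. This requires $\kappa Z_N\ge\sqrt{C/N}$.

If that does not happen, an error means that an unequal pair or a separated partition is missed. Separated partitions are unique for each $K$, so the corresponding statistic is below $\sqrt{C/N}$. By the stopping rule it is at most $N^{-1/4}$, and hence $\kappa Z_N\ge g-C^{-1/4}$.

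Since $g\le1$ and $N\ge C$, both cases give $\kappa\sqrt N Z_N\ge g\sqrt C-C^{1/4}$. By (4) and a union bound over $n\le C^2$,
$$P_e\le\exp\big(-Cg^2/\kappa^2+o(C)\big).$$

Next let $n_1=\lceil(1+\varepsilon)^2C/g^2\rceil$, and suppose $\kappa Z_{n_1}\le n_1^{-1/4}$. For large $C$, every statistic at time $n_1$ is then either at most $n_1^{-1/4}$, or at least $g-n_1^{-1/4}\ge\sqrt{C/n_1}$. So $N\le n_1$. By (4), the supposition fails with probability $o(C^{-2})$. Hence $\limsup\mathbb E[N]/C\le1/g^2$, and $\alpha\ge g^4/\kappa^2$.

(b) Fix two points of $\mathcal X$, and let $d_0>0$ be the distance between their point masses. Consider Bernoulli distributions on these points. Let $q$ have all parameters equal to $1/2$. Let $p^u$ have first parameter $1/2-u$ and all others $1/2+u$, with $u>0$.

In both problems $p^u\in\mathrm{Alt}(q)$, and $d_H(p^u)=\gamma(p^u)=2ud_0$. Both $D(p^u\|q)$ and $D(q\|p^u)$ equal $(2+o(1))Mu^2$ as $u\to0$. So (3) gives $\alpha(q)=0$ for every consistent FSS scheme.

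(c) By (9),
$$\alpha(q)\,\alpha(p^u)\le(1+o(1))\frac{M^2}{4d_0^4}\,d_H(p^u)^4.$$
Since $\alpha(q)>0$, the first claim follows. For the KSD, $d_0=1$. With $M=2$ and $d_H(q)=1$, a bound $\alpha\ge c\,d_H^4$ then forces $c^2\le1$. ∎

**Remark 3.** For these instances, (5) gives $b(q)\le t(p^u)D(p^u\|q)$ and $b(p^u)\le t(q)D(q\|p^u)$. Thus $t$ cannot be bounded above, and $b$ cannot be bounded away from zero. Exponential consistency with unknown $K$ requires dropping both normalizations discussed in Section I.

**Remark 4.** The square in Theorem 1 cannot be improved. In Problem 2, declare $p_i\ne p_j$ when $\sqrt n\,\hat d(i,j,n)\ge c_M:=3+\sqrt{\ln(4M^2)}$. By (4), this rule satisfies the hypothesis of Theorem 1 with $n_0=\lceil4c_M^2/d_H^2\rceil$. By Theorem 6(c), every exponentially consistent scheme has $\alpha(p^u)=O(1/n_0^2)$.

## VI. Conclusions

With sequential sampling, every clustering problem that can be solved consistently can be solved with exponentially small error. The cost of missing prior information appears in the size of the exponent. For single linkage, the guaranteed exponent is quadratic in the separation when $K$ is known and quartic when it is not, and both orders are optimal. More generally, (5) and (9) describe which exponents can be attained simultaneously.

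Algorithms 1 and 2 and SLINK($s$) are explicit. The schemes behind Theorems 3 and 4 are not claimed to be efficient, and their guarantees are asymptotic at each fixed instance. Efficient bandit algorithms attaining (5) remain to be found. We have also not determined how far Theorem 4(b) extends beyond Assumption 1.

## Appendix: Concentration and Approximation Lemmas

**Lemma 1.** *Inequality (4) holds.*

*Proof.* Let $Y$ be the norm of $(\hat p_i-p_i)-(\hat p_j-p_j)$, so that $|\hat d(i,j,n)-d(p_i,p_j)|\le Y$. The mean of $d(\hat p_i,p_i)$ is at most $\sqrt{1/(2n)}$ for the MMD, by computing its second moment. It is at most $\sqrt{\pi/(2n)}$ for the KSD, by integrating the Dvoretzky–Kiefer–Wolfowitz–Massart tail bound $2e^{-2nx^2}$. Hence $\mathbb E[Y]\le3/\sqrt n$.

Each of the $2n$ samples changes $Y$ by at most $1/n$. McDiarmid's inequality gives $\mathbb P[\sqrt n\,Y\ge3+u]\le e^{-u^2}$. Sum over the pairs. ∎

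**Lemma 2.** *Suppose (5) and one of Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. There are sets $\mathcal P_m$ increasing to $\mathcal P$, with $1/m\le t,b\le m$ on $\mathcal P_m$, and finite sets $\mathcal F_m\ni0$ of bounded measurable functions, such that every $q\in\mathcal P_m$ satisfies (6) for some $w(q)\in W$.*

*Proof.* Choose $\delta>0$ with $(1+\delta)^{-3}\ge1-\varepsilon/2$, and put $\eta=\varepsilon/(2Mm^2)$. We construct $\mathcal P_m$, $\mathcal F_m$ and a map $T$ on distributions, applied coordinatewise, such that for all $p,q\in\mathcal P_m$:

- (i) $Tp\in\mathcal P$, $\theta(Tp)=\theta(p)$, $t(Tp)\le(1+\delta)t(p)$ and $b(p)\le(1+\delta)b(Tp)$;
- (ii) $D_{\mathcal F_m}(q_i\|p_i)\ge D(Tq_i\|Tp_i)-\eta$ for all $i$.

These suffice. By (5) at $Tq$, there is $w\in W$ with $b(p')\le(1+\delta)t(Tq)D_w(Tq\|p')$ for all $p'\in\mathrm{Alt}(Tq)$. For $p\in\mathcal P_m\cap\mathrm{Alt}(q)$, (i) then gives $t(q)D_w(Tq\|Tp)\ge(1-\varepsilon/2)b(p)$. Using (ii) loses at most $mM\eta\le\varepsilon b(p)/2$, which proves (6).

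*Under Assumption 1*, let $T$ be the identity and $\mathcal P_m=\{p\in\mathcal P\cap\mathcal D_m^M:1/m\le t(p),b(p)\le m\}$. We combine the Donsker–Varadhan formula with a covering argument, as is common for weakly compact hypotheses (see [22]). The formula states that
$$D(\nu\|\mu)=\sup_f\,[\nu(f)-\ln\mu(e^f)],$$
with $f$ ranging over bounded continuous functions. So the sets $\{(\nu,\mu):\nu(f)-\ln\mu(e^f)>D(\nu\|\mu)-\eta\}$ form an open cover of the compact set $\mathcal D_m^2$. The functions in a finite subcover, together with $0$, give $\mathcal F_m$.

*Under Assumption 2*, embed $\mathcal X$ in the Hilbert cube to obtain a compatible, totally bounded metric of diameter at most one. Let $\beta(\mu,\nu)$ be the supremum of $|\mu(f)-\nu(f)|$ over $1$-Lipschitz $f$. Then $\beta\le1$, $\beta$ is jointly convex, and it metrizes weak convergence. On instances, use the maximum of $\beta$ over the coordinates.

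Each $p^\circ\in\mathcal P$ has a radius $r^\circ\in(0,1]$ with two properties. First, its distinct coordinates are more than $4r^\circ$ apart. Second, the open ball of radius $2r^\circ$ in its stratum lies in $\mathcal P$, and on this ball $\theta$ is constant and each of $t,b$ varies by a factor of at most $1+\delta$.

By separability, countably many of the open balls of radius $r^\circ$, taken within their strata, cover $\mathcal P$. Call them $B_1,B_2,\dots$, with radii $r_1,r_2,\dots$. Put
$$\mathcal P_m=\{p\in B_1\cup\dots\cup B_m:1/m\le t(p),b(p)\le m\},\qquad\lambda=\tfrac13\min_{j\le m}r_j.$$

Partition $\mathcal X$ into finitely many, say $L$, nonempty Borel cells of diameter at most $\lambda$. For each cell $A$, choose $\omega_A\in\mathcal D$ within $\lambda$ of a point mass in $A$. Define
$$\tilde\mu(A)=(1-\lambda)\mu(A)+\lambda/L,\qquad T\mu=\sum_A\tilde\mu(A)\,\omega_A\in\mathcal D.$$
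By convexity, $\beta(T\mu,\mu)\le3\lambda$. So if $p\in B_j$ with $j\le m$, then $Tp$ is at distance less than $2r_j$ from the centre of $B_j$. Equal coordinates of $p$ remain equal, and distinct ones remain distinct by the choice of $r_j$. Hence $Tp$ lies in the same stratum, and (i) follows.

For (ii), let $f=\ln(\tilde\nu/\tilde\mu)$, viewed as a function that is constant on cells. Then $|f|\le\ln(L/\lambda)$. Let $U$ be the uniform distribution on the cells. Data processing and concavity of the logarithm give
$$0\le D(T\nu\|T\mu)\le\tilde\nu(f)-\ln\tilde\mu(e^f)\le(1-\lambda)[\nu(f)-\ln\mu(e^f)]+\lambda[U(f)-\ln U(e^f)].$$
The last bracket is nonpositive by Jensen's inequality. Therefore $D(T\nu\|T\mu)\le\nu(f)-\ln\mu(e^f)$.

Take $\mathcal F_m\ni0$ to be a finite $(\eta/2)$-net, in the supremum norm, of the functions that are constant on cells and bounded by $\ln(L/\lambda)$. This gives (ii). ∎

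**Lemma 3.** *In Problem 1 with the MMD, let $p\in\mathcal P$ have mutually absolutely continuous coordinates. Let $q$ be any instance with $D(q\|p)<\infty$ at which the partition $\theta(p)$ is not separated. Then there are $q^k\in\mathrm{Alt}(p)$ with $q^k\to q$ and $\limsup_kD(q^k\|p)\le D(q\|p)$. At least one such $q$ exists.*

*Proof.* Let $\mathcal B$ be the convex set of distributions that have a bounded density with respect to every $p_i$. It is dense in total variation among the distributions $\mu\ll p_1$: condition $\mu$ on the set where all $d\mu/dp_i$ are at most a large constant. In particular, $\mathcal B$ has at least two elements. Any $\nu\in\mathcal B$ gives an admissible $q=(\nu,\dots,\nu)$.

Mixing elements of $\mathcal B$ into coordinates of $q$ with small weights moves $q$ arbitrarily little. By convexity, it also increases $D(q\|p)$ arbitrarily little. We use two such perturbations.

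First, we make $d_I>d_H$ for the partition $\theta(p)$. Suppose that $d_I=d_H$ at $q$. Choose a block $G$ of size at least two that attains $d_I$. Choose a pair $i,j$ in different blocks that attains $d_H$, with $j\notin G$.

- If $d_H>0$, mix into $q_j$ some $\nu\in\mathcal B$ with $d(\nu,q_i)<d_H$. This lowers $d_H$ and leaves $G$ unchanged.
- If $d_H=0$, all distributions in $G$ are equal. Choose $l\in G\setminus\{i\}$ and mix into $q_l$ some $\nu\in\mathcal B$ different from $q_l$. This makes $d_I>0$ and keeps $d_H=0$.

Second, we break ties. Take distinct $\nu',\nu''\in\mathcal B$ and put $\nu_i=2^{-i}\nu'+(1-2^{-i})\nu''$. The pairwise distances among the $\nu_i$ are all different. Along the path $((1-x)q_i+x\nu_i)_i$, the squared distances are polynomials in $x$ that are pairwise different at $x=1$. They are therefore pairwise different for all small $x>0$.

Distinct distances imply $\Delta_K>0$, since $K\le M-1$, so the perturbed instance lies in $\mathcal P$. The strict inequality $d_I>d_H$ for $\theta(p)$ persists for small $x$, so it lies in $\mathrm{Alt}(p)$. ∎
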